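\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\abs}[1]{\left|#1\right|}

\begin{document}
\title[Controllability from randomly switched sets]{An integral test for null controllability of stochastic parabolic equations from randomly switched measurable sets}
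\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we study a stochastic parabolic equation on the torus with adapted, spatially analytic coefficients. Liu and Wu proved that one drift control steers it to zero from every deterministic space--time set of positive measure. We determine how far this extends when the control acts on a fixed non-dense set of positive measure, but only while the driving Brownian motion lies in a Borel set $E$. Let $\phi(\rho)$ be the infimum of the measure of $E$ in intervals of radius $\rho$. For periodic $E$, null controllability holds for all coefficients of their class if and only if $\int_{0}^{1/2}\rho\log(1/\phi(\rho))\,\mathrm{d}\rho<\infty$. If the integral already diverges along the intervals centred at one point, null controllability fails for every choice of coefficients. This gives equations that are approximately controllable and not null controllable. We also construct a periodic $E$ for which all equations of the class with space-independent coefficients are null controllable, while an arbitrarily small adapted analytic drift destroys the null controllability of the heat equation.
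\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

\subsection*{Motivation and deterministic background}

A parabolic equation can be brought to rest by a control that acts on very little of the space--time cylinder. The construction of Lebeau and Robbiano \cite{LR} alternates control of the low frequencies with free decay of the high ones. Measurable sets of times are treated in \cite{PW}, and measurable subsets of the cylinder in \cite{AEW}. In these results positive measure is enough, and the controller knows the set in advance.

For a stochastic equation it is natural to let the availability of the control depend on the noise. The controller then does not know how much control time is left. We ask what replaces positivity of the measure for the control set
\begin{equation}\label{eq:D}
D=G\times\{t\in(0,T):W(t)\in E\},
\end{equation}
where $G\subset\T^{n}$ has positive measure, $W$ is the driving Brownian motion and $E\subset\R$ is a Borel set. The case of interest is that of a set $E$ which meets every interval in positive measure. Almost surely the control is then available on a set of positive measure in every time interval.

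\subsection*{Stochastic equations and the analytic coefficient class}

When the noise coefficient does not depend on the space variable, null controllability with one drift control is proved in \cite{Lu} from measurable sets of times, and an abstract version is given in \cite{LWYZ}. L\"u and Wang \cite{LW} obtained it on the torus for adapted noise coefficients that are analytic in space. Huang and Liu \cite{HL} showed that analyticity cannot be replaced by Gevrey regularity of any order larger than one.

Liu and Wu \cite{LiuWu} added an analytic drift and allowed an arbitrary measurable space--time control set. Their control cost depends on the set only through a lower bound for its measure. They also proved approximate controllability when the set accumulates in measure at the terminal time, and observed, as in \cite{Lu}, that null controllability alone does not imply it. The control sets in \cite{Lu,LW,HL,LiuWu} are deterministic.

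\subsection*{Contributions and comparison with existing work}

If $E$ meets every interval in positive measure, almost every realization of \eqref{eq:D} satisfies both geometric hypotheses of \cite{LiuWu}. We show that this is not enough, and we identify the exact condition for periodic $E$. We work in the coefficient class of \cite{LiuWu}, and for the negative results we assume that $G$ is not dense.

The first result, Theorem \ref{thm:test}, is a characterization. Let $E$ be periodic or have bounded complement. Then the equation is null controllable from \eqref{eq:D} for all coefficients of the class if and only if
\begin{equation}\label{eq:intro}
\int_{0}^{1/2}\rho\,\sup_{w\in\R}\log\frac{1}{\abs{E\cap(w-\rho,w+\rho)}}\dd\rho<\infty .
\end{equation}
The condition does not involve $T$, $G$, the dimension or the constants of the class. It is sufficient for every Borel set $E$.

The second result, Theorem \ref{thm:point}, holds for each individual equation. If the integral diverges with $w$ fixed, then no deterministic initial state which is nonzero outside $\overline G$ can be steered to zero by a control with a finite moment of any positive order. Corollary \ref{cor:two} gives sets of local measure about $\exp(-\rho^{-s})$ from which every equation of the class is approximately controllable, and is null controllable exactly when $s<2$. For deterministic sets approximate controllability forces positive measure, and hence null controllability by \cite{LiuWu}. That implication is therefore lost here.

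The third result, Theorem \ref{thm:scalar}, shows that the space dependence of the coefficients changes the answer. There is a periodic set which violates \eqref{eq:intro} and from which all equations of the class with space-independent coefficients are null controllable. By Theorem \ref{thm:test}, an arbitrarily small adapted analytic drift destroys the null controllability of the heat equation from this set. In \cite{LiuWu} the drift affects only the constant.

Several tools are borrowed. The positive results use the propagation of smallness of \cite{AEW}, a forward version of the analytic energy estimate of \cite{LW,LiuWu}, and the iteration of \cite{LR}, in one case with a ratio close to one as in \cite{Miller}. The negative results use the exponential change of unknown found for instance in \cite{BR}, the exponential weights of \cite{Davies}, and a variant of the Dirichlet quotient method \cite{BT}. A divergent series of time steps also drives the counterexample of \cite{HL}, by a different mechanism. An integral of the form \eqref{eq:intro} appears in the work of Belaud and Shishkov \cite{BS} on extinction for semilinear heat equations with degenerate absorption. The main new ingredient is a drift made of short pulses with random frequencies. The pulses move the state back to the constant mode while the control is almost unavailable, so that the controller cannot profit from dissipation.

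\subsection*{Organisation}

Section \ref{sec:formulation} states the problem and the results. Section \ref{sec:aux} collects the estimates for the equation and for Brownian occupation times. The main results are proved in Section \ref{sec:proof}.

\section{Problem formulation and main results}\label{sec:formulation}

\subsection{Notation and the equation}

Let $\T^{n}=(\R/2\pi\Z)^{n}$ and let $H$ be the real space $L^{2}(\T^{n})$, with scalar product $\langle\cdot,\cdot\rangle$ and norm $\norm{\cdot}$. We write $\hat f_{k}$ for the coefficients of $f$ in the basis $(2\pi)^{-n/2}e^{ik\cdot x}$ and $P_{\mu}$ for the projection onto the frequencies $\abs{k}\le\mu$. For $\theta\in\R$ put
\[
\norm{f}_{\theta}^{2}=\sum_{k\in\Z^{n}}e^{2\theta\abs{k}}|\hat f_{k}|^{2},
\]
and let $\langle\cdot,\cdot\rangle_{\theta}$ be the associated scalar product.

Let $W$ be a standard scalar Brownian motion on $[0,\infty)$. The filtration $(\F_{t})$ satisfies the usual conditions and is generated by $W$ and by a $\sigma$-algebra $\F_{0}$ independent of $W$. Fix $R,C_{1},T>0$ and put $r=R/2$.

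\begin{definition}[The coefficient class of \cite{LiuWu}]
Let $A_{R}$ be the space of real functions on $\T^{n}$ with a bounded periodic holomorphic extension to $\{\abs{\operatorname{Im}\zeta_{j}}<R,\ j=1,\dots,n\}$, normed by the supremum of the extension. The class $\mathcal A$ consists of the progressively measurable pairs $(a,b)$ for which $\alpha=\norm{a}_{A_{R}}$ and $\beta=\norm{b}_{A_{R}}$ are progressively measurable and
\[
\norm{\alpha}_{L^{\infty}(\Omega;L^{2}(0,T))}+\norm{\beta}_{L^{\infty}(\Omega;L^{2}(0,T))}\le C_{1}.
\]
\end{definition}

Throughout, $G\subset\T^{n}$ is measurable with $\abs{G}>0$, $E\subset\R$ is a Borel set and $D$ is given by \eqref{eq:D}. A \emph{control} is a progressively measurable $H$-valued process $u$ which vanishes outside $D$ and has paths in $L^{2}(0,T;H)$. It is \emph{square integrable} if $\E\norm{u}^{2}_{L^{2}(0,T;H)}<\infty$. We consider
\begin{equation}\label{eq:ctrl}
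\begin{cases}
\dd y-\Delta y\dd t=(-a\,y+u)\dd t+b\,y\dd W(t)&\text{in }\T^{n}\times(0,T),\\
y(0)=y_{0}\in L^{2}_{\F_{0}}(\Omega;H).
\end{cases}
\end{equation}
There is a unique adapted solution with paths in $C([0,T];H)\cap L^{2}(0,T;H^{1}(\T^{n}))$. For square integrable controls see \cite[Chapter~3]{LZ} and \cite[Section~2.1]{LiuWu}. The general case follows by stopping.

The equation is \emph{null controllable} at time $T$ if every $y_{0}$ admits a square integrable control with $y(T)=0$ almost surely. It is \emph{approximately controllable} at time $T$ if, for every $y_{0}$, the states $y(T)$ produced by square integrable controls are dense in $L^{2}_{\F_{T}}(\Omega;H)$.

For a nonempty set $X\subset\R$ put
\begin{equation}\label{eq:I}
\phi_{X}(\rho)=\inf_{w\in X}\abs{E\cap(w-\rho,w+\rho)},\qquad
\I(X)=\int_{0}^{1/2}\rho\log\frac{1}{\phi_{X}(\rho)}\dd\rho\in[0,\infty].
\end{equation}
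Condition \eqref{eq:intro} reads $\I(\R)<\infty$.

\subsection{Main results}

We state the characterization first.

\begin{theorem}[Integral test]\label{thm:test}
Assume that $\overline G\neq\T^{n}$ and that $E$ is periodic or has bounded complement. Then \eqref{eq:ctrl} is null controllable at time $T$ for every $(a,b)\in\mathcal A$ if and only if $\I(\R)<\infty$. More precisely, the following assertions hold for an arbitrary Borel set $E$.
\begin{enumerate}
\item[(i)] Assume $\I(\R)<\infty$ and let $2\le p<\infty$. For every $(a,b)\in\mathcal A$ and every $y_{0}\in L^{p}_{\F_{0}}(\Omega;H)$ there is a control with $y(T)=0$ almost surely and
\[
\E\norm{u}^{p}_{L^{\infty}(0,T;H)}\le C\,\E\norm{y_{0}}^{p},\qquad C=C(n,R,C_{1},T,G,\phi_{\R},p).
\]
Here $G$ may be dense.
\item[(ii)] Assume $\overline G\neq\T^{n}$ and $\I(X)=\infty$ for some bounded set $X$. For every $\varepsilon_{0}>0$ there is a progressively measurable drift with $\sup_{\omega,t}\norm{a}_{A_{R}}\le\varepsilon_{0}$ such that, for $b=0$ and $y_{0}\equiv1$, every square integrable control gives $\PP(y(T)\neq0)>0$.
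\end{enumerate}
\end{theorem}

The second statement needs no special choice of coefficients.

\begin{theorem}[Divergence at one point]\label{thm:point}
Assume that $\I(\{w_{*}\})=\infty$ for some $w_{*}\in\R$. Let $(a,b)\in\mathcal A$ and let $y_{0}\in H$ be deterministic and not almost everywhere zero on $\T^{n}\setminus\overline G$. If a control satisfies $\E\norm{u}^{p}_{L^{2}(0,T;H)}<\infty$ for some $p>0$, then $\PP(y(T)\neq0)>0$.
\end{theorem}

The third statement shows that a space-dependent coefficient is needed in Theorem \ref{thm:test}(ii).

\begin{theorem}[Space-independent coefficients]\label{thm:scalar}
There is a periodic Borel set $E$ with $\I(\R)=\infty$ such that \eqref{eq:ctrl} is null controllable for every $T>0$, every $G$ of positive measure and every $(a,b)\in\mathcal A$ which does not depend on $x$.
\end{theorem}

\subsection{Approximate controllability and the critical exponent}

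Approximate controllability requires no integral condition.

\begin{proposition}[Approximate controllability]\label{prop:approx}
If $\phi_{\R}(\rho)>0$ for every $\rho>0$, then \eqref{eq:ctrl} is approximately controllable at time $T$ for every $(a,b)\in\mathcal A$.
\end{proposition}

\begin{corollary}[The exponent two]\label{cor:two}
For every $s>0$ there is a periodic Borel set $E_{s}$, with $\log(1/\phi_{\R}(\rho))$ comparable to $\rho^{-s}$ as $\rho\to0$, which has the following property. If $E=E_{s}$, $\overline G\neq\T^{n}$ and $(a,b)\in\mathcal A$, then \eqref{eq:ctrl} is approximately controllable at time $T$, and it is null controllable at time $T$ if and only if $s<2$.
\end{corollary}

\subsection{Remarks}

\begin{remark}[Origin of the integral]
The following heuristic guides the proofs. A control of size $e^{\mu}$ is ineffective while $W$ stays in an interval where $E$ has measure much smaller than $e^{-\mu}$. If the interval has radius $\rho(\mu)$, then $W$ stays there for a time $\mu\rho(\mu)^{2}$ with probability about $e^{-C\mu}$. On such an event a moment bound allows controls of size $e^{C\mu}$ and no more. The delays at successive levels add up to $\int^{\infty}\rho(\mu)^{2}\dd\mu$, which is the integral \eqref{eq:I} in another form.
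\end{remark}

\begin{remark}[The measure of $D$]
If $E$ contains $(-L,L)$, then $\PP(\abs{D}<d)\le2\exp(-L^{2}\abs{G}/(2d))$ for $0<d\le\abs{G}T$. Theorem \ref{thm:point} applies to $E_{2}\cup(-L,L)$ for every $L$, with $w_{*}$ an integer larger than $L$. Hence, for adapted sets, the hypothesis $\abs{D}\ge d$ of \cite{LiuWu} cannot be replaced by $\E\exp(c/\abs{D})<\infty$, however large the constant $c$.
\end{remark}

\begin{remark}[Scope]
Theorem \ref{thm:test} characterizes null controllability for the whole class. We do not characterize it for one fixed pair $(a,b)$, and by Theorem \ref{thm:scalar} the answer depends on the pair. The drift in Theorem \ref{thm:test}(ii) is random, and we do not know whether it can be deterministic. Sets with $\I(\R)=\infty$ and $\I(X)<\infty$ for all bounded $X$ are not covered.
\end{remark}

\section{Auxiliary results}\label{sec:aux}

In this section $(a,b)\in\mathcal A$. A function $f\in A_{R}$ satisfies $|\hat f_{k}|\le(2\pi)^{n/2}e^{-R\abs{k}}\norm{f}_{A_{R}}$. Young's convolution inequality therefore gives $C_{R}=C(n,R)$ with
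\begin{equation}\label{eq:mult}
\norm{fv}_{-\theta}\le C_{R}\norm{f}_{A_{R}}\norm{v}_{-\theta},\qquad0\le\theta\le r.
\end{equation}
If $N$ is a continuous local martingale with $N(s)=0$ and total quadratic variation at most $c$, the exponential martingale inequality reads
\begin{equation}\label{eq:mart}
\PP\big(\sup\abs{N}\ge v\,\big|\,\F_{s}\big)\le2e^{-v^{2}/(2c)}.
\end{equation}
We also use the random field
\begin{equation}\label{eq:B}
B(t,x)=\int_{0}^{t}b\dd W-\int_{0}^{t}\big(a+\tfrac12b^{2}\big)\dd t'.
\end{equation}

\subsection{Analytic energy estimate}

On an interval starting at time $s$, the letter $\Xi$ denotes a random variable, which may change from line to line, such that $\Xi\ge1$ and $\E[\Xi^{m}\,|\,\F_{s}]\le C(m,n,R,C_{1},T)$ for every $m\ge1$. A product of two such variables is of the same kind.

\begin{lemma}[Energy estimate with a moving weight]\label{lem:energy}
Let $0\le s<s'\le T$ and let $\theta:[s,s']\to[0,r]$ be deterministic and Lipschitz. Let $\dd y=(\Delta y-ay+f)\dd t+by\dd W$ on $[s,s']$, where $f$ is progressively measurable with paths in $L^{2}(s,s';H)$. Then
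\[
\sup_{s\le t\le s'}\norm{y(t)}_{-\theta(t)}\le\Xi\exp\Big(\frac14\int_{s}^{s'}\theta'^{2}\dd t\Big)\Big(\norm{y(s)}+\int_{s}^{s'}\norm{f}_{-\theta}\dd t\Big).
\]
\end{lemma}

\begin{proof}
Put $V(t)=\exp(-\frac12\int_{s}^{t}\theta'^{2})\norm{y(t)}^{2}_{-\theta(t)}$. In It\^o's formula for $V$, the Laplacian and the two weights multiply the $k$th term of the sum by $-2(\abs{k}+\theta'/2)^{2}\le0$. By \eqref{eq:mult},
\[
\dd V\le V\big(\dd N+(2C_{R}\alpha+C_{R}^{2}\beta^{2})\dd t\big)+2V^{1/2}\norm{f}_{-\theta}\dd t,
\]
where $N(s)=0$ and $\dd N=2\chi_{\{y\neq0\}}\langle by,y\rangle_{-\theta}\norm{y}_{-\theta}^{-2}\dd W$. The quadratic variation of $N$ is at most $4C_{R}^{2}C_{1}^{2}$. Let
\[
\mathcal E(t)=\exp\Big(N(t)-\tfrac12\langle N\rangle_{t}+\int_{s}^{t}(2C_{R}\alpha+C_{R}^{2}\beta^{2})\dd t'\Big).
\]
Then $V/\mathcal E$ is absolutely continuous, with derivative at most $2V^{1/2}\mathcal E^{-1}\norm{f}_{-\theta}$. Integration gives the claim with $\Xi=(\sup\mathcal E\cdot\sup\mathcal E^{-1})^{1/2}$, whose conditional moments are bounded by \eqref{eq:mart}.
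\end{proof}

\subsection{Propagation of smallness and one control step}

We use the periodic form of \cite[Theorem~4]{AEW}, stated in \cite[Proposition~3.2]{LW} and \cite[Lemma~3.4]{LiuWu}. If $G'\subset\T^{n}$ has positive measure and $\varrho>0$, there are $C$ and $\vartheta\in(0,1)$ such that $\norm{v}\le C\norm{v}_{L^{2}(G')}^{\vartheta}\norm{v}_{A_{\varrho}}^{1-\vartheta}$ for all $v\in A_{\varrho}$. For $\varrho=r/(2\sqrt n)$ the Cauchy--Schwarz inequality gives $\norm{v}_{A_{\varrho}}\le C\norm{v}_{r}$. Hence
\begin{equation}\label{eq:ps}
\norm{v}\le C\norm{v}_{L^{2}(G')}^{\vartheta}\norm{v}_{r}^{1-\vartheta},
\end{equation}
with $C$ and $\vartheta$ depending only on $n$, $R$ and $G'$.

\begin{lemma}[One control step]\label{lem:step}
There is $K=K(n,R,G)>0$ with the following property. Let $\mu\ge1$, $\delta>0$ and $[s,s+2\delta]\subset[0,T]$. Let $\xi$ be $\F_{s}$-measurable with values in $H$, let $\gamma\ge0$ be progressively measurable with bounded paths, and put
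\[
\mathcal N=\Big\{\int_{s}^{s+\delta}\gamma\,\chi_{E}(W)\dd t<1\Big\}.
\]
Then there is a control on $[s,s+2\delta]$ such that the solution with $y(s)=\xi$ satisfies
\begin{equation}\label{eq:step}
\norm{u(t)}\le\Xi\,e^{K\mu}\gamma(t)\norm{\xi},\qquad\norm{y(s+2\delta)}\le\Xi\,(\chi_{\mathcal N}+\varepsilon)\norm{\xi},
\end{equation}
with $\varepsilon=\exp(r^{2}/(4\delta)-\mu)$. If $a$ and $b$ do not depend on $x$, there is also a control for which \eqref{eq:step} holds with $\varepsilon=\exp(K\mu-\delta\mu^{2})$.
\end{lemma}

\begin{proof}
Step 1. By \eqref{eq:ps} and Young's inequality, for $K$ large and all $\mu\ge1$,
\[
\norm{v}^{2}\le\mathfrak q(v):=e^{2K\mu}\norm{v}^{2}_{L^{2}(G)}+e^{-2\mu}\norm{v}_{r}^{2}.
\]
For $f\in H$ let $v$ minimize $\mathfrak q(v)-2\langle f,v\rangle$, and put $\mathcal Kf=e^{2K\mu}\chi_{G}v$. The Euler equation is $\langle f-\mathcal Kf,v'\rangle=e^{-2\mu}\langle v,v'\rangle_{r}$ for all $v'$ with $\norm{v'}_{r}<\infty$. Taking $v'=v$ gives $\mathfrak q(v)=\langle f,v\rangle$, so $\mathfrak q(v)\le\norm{f}^{2}$. Thus $\mathcal K$ is linear and
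\begin{equation}\label{eq:K}
\norm{\mathcal Kf}\le e^{K\mu}\norm{f},\qquad\norm{f-\mathcal Kf}_{-r}=e^{-2\mu}\norm{v}_{r}\le e^{-\mu}\norm{f}.
\end{equation}

Step 2. Let $y^{0}$ be the uncontrolled solution with $y^{0}(s)=\xi$. Lemma \ref{lem:energy} with $\theta=0$ gives $\sup\|y^{0}\|\le\Xi\norm{\xi}$. Put
\[
g(t)=\min\Big\{1,\int_{s}^{t\wedge(s+\delta)}\gamma\,\chi_{E}(W)\dd t'\Big\},\qquad u=-g'\,\mathcal Ky^{0}.
\]
Then $u$ is a control and satisfies the first estimate. The solution is $y=(1-g)y^{0}+\tilde y$, where $\tilde y(s)=0$ and $\tilde y$ solves the equation with source $g'(y^{0}-\mathcal Ky^{0})$. Apply Lemma \ref{lem:energy} to $\tilde y$, with $\theta$ equal to $r$ on $[s,s+\delta]$ and decreasing linearly to $0$ on $[s+\delta,s+2\delta]$. By \eqref{eq:K} and $\int g'\le1$ we obtain $\norm{\tilde y(s+2\delta)}\le\Xi\,\varepsilon\norm{\xi}$. Since $1-g(s+2\delta)\le\chi_{\mathcal N}$, the second estimate follows.

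Step 3. On the range of $P_{\mu}$ one has $\norm{v}_{r}\le e^{r\mu}\norm{v}$, so \eqref{eq:ps} gives $\norm{v}^{2}\le e^{K\mu}\norm{v}_{L^{2}(G)}^{2}$ for $K$ large. If $a$ and $b$ do not depend on $x$, use instead $\mathcal K=\chi_{G}(P_{\mu}\chi_{G}P_{\mu})^{-1}P_{\mu}$. Its norm is at most $e^{K\mu}$ and $P_{\mu}(f-\mathcal Kf)=0$. In this case $B$ does not depend on $x$, and
\[
\tilde y(s+2\delta)=\int_{s}^{s+\delta}e^{B(s+2\delta)-B(t)}e^{(s+2\delta-t)\Delta}g'(y^{0}-\mathcal Ky^{0})\dd t .
\]
By \eqref{eq:mart}, its norm is at most $\Xi\,e^{K\mu-\delta\mu^{2}}\norm{\xi}$.
\end{proof}

\subsection{Occupation times}

The function $\phi_{X}$ is nondecreasing and Lipschitz, and $\phi_{X}(\rho)\le2\rho$. For $\mu\ge0$ put
\[
\rho_{X}(\mu)=\max\{\rho\in(0,1/2]:\phi_{X}(\rho)\le e^{-\mu}\}.
\]
Then $\rho_{X}$ is nonincreasing, $\rho_{X}(\mu)\ge e^{-\mu}/2$, and $\phi_{X}(\rho_{X}(\mu))=e^{-\mu}$ whenever $\rho_{X}(\mu)<1/2$. Tonelli's theorem gives $\I(X)=\frac12\int_{0}^{\infty}\rho_{X}(\mu)^{2}\dd\mu$. By monotonicity, for all $q>1$ and $c>0$,
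\begin{equation}\label{eq:series}
\I(X)<\infty\quad\Longleftrightarrow\quad\sum_{j\ge1}q^{j}\rho_{X}(cq^{j})^{2}<\infty .
\end{equation}

Below, $\PP_{z}$ and $\E_{z}$ refer to Brownian motion started at $z$.

\begin{lemma}[Lower bound for the occupation time]\label{lem:occ}
There is an absolute constant $c_{0}\in(0,1)$ with the following property. If $F\subset\R$ is a Borel set and $\abs{F\cap(w-\rho,w+\rho)}\ge m>0$ for all $w\in\R$, then
\[
\PP\Big(\int_{s}^{s+\delta}\chi_{F}(W)\dd t<c_{0}\rho m\,\Big|\,\F_{s}\Big)\le\exp\big(-c_{0}\lfloor\delta/\rho^{2}\rfloor\big).
\]
\end{lemma}

\begin{proof}
Fix $w$, and put $F'=F\cap(w-\rho,w+\rho)$ and $L=\int_{0}^{\rho^{2}}\chi_{F'}(W)\dd t$. The Gaussian density gives $\E_{w}L\ge c\rho\abs{F'}$ with an absolute $c>0$, and $\sup_{z}\E_{z}L\le\rho\abs{F'}$. By the Markov property $\E_{w}L^{2}\le2(\rho\abs{F'})^{2}$. The Paley--Zygmund inequality yields $\PP_{w}(L\ge c_{0}\rho m)\ge c_{0}$. Apply this on $\lfloor\delta/\rho^{2}\rfloor$ consecutive intervals of length $\rho^{2}$.
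\end{proof}

\begin{lemma}[Confinement]\label{lem:trap}
Let $I=(w-\rho,w+\rho)$ and $\abs{z-w}\le\rho/2$. Let $S$ be the exit time from $I$, and let $S'$ be the first time after a given $t\ge0$ at which $W=w$. Then
\[
\PP_{z}(S'<S)\ge\frac13\exp\Big(-\frac{\pi^{2}t}{8\rho^{2}}\Big),\qquad\E_{z}\int_{0}^{S}\chi_{E}(W)\dd t'\le\rho\abs{E\cap I}.
\]
\end{lemma}

\begin{proof}
We may take $w=0$. From $z'\in I$, the probability of reaching $0$ before leaving $I$ is $1-\abs{z'}/\rho\ge\frac2\pi\cos(\pi z'/(2\rho))$. The process $e^{\pi^{2}t/(8\rho^{2})}\cos(\pi W(t)/(2\rho))$ is a martingale which vanishes at time $S$. Hence $\PP_{z}(S'<S)\ge\frac2\pi\cos(\pi/4)e^{-\pi^{2}t/(8\rho^{2})}$. The second estimate holds because the Green function of $I$ is at most $\rho$.
\end{proof}

By the reflection principle, the hitting time $\sigma_{w}$ of a point $w$ satisfies
\begin{equation}\label{eq:hit}
\PP_{z}(\sigma_{w}\le t)\ge2e^{-h^{2}/t}\qquad\text{if }\abs{z-w}\le h\text{ and }h^{2}/t\text{ is large enough}.
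\end{equation}

\subsection{Fast passage}

The next lemma shows that $W$ can reach any point before the control has acted at a distance from $G$.

\begin{lemma}[Survival until a hitting time]\label{lem:fast}
Let $y_{0}\in H$ be deterministic and let $\psi\in C_{c}^{\infty}(\T^{n}\setminus\overline G)$ satisfy $\langle y_{0},\psi\rangle=1$. Let $u$ be a control with $\E\norm{u}^{p}_{L^{2}(0,T;H)}<\infty$ for some $p>0$, and let $\sigma$ be the hitting time of $w_{*}\in\R$. Then there is $M>0$ such that, for all sufficiently small $\tau>0$,
\[
\PP\big(\sigma\le\tau,\ \langle y(\sigma),e^{-B(\sigma)}\psi\rangle\ge\tfrac12\big)\ge e^{-M/\tau}.
\]
\end{lemma}

\begin{proof}
The case $w_{*}=0$ is trivial, so let $w_{*}\neq0$. Put
\[
\Gamma(t)=1+\sup_{s\le t}\big(\norm{B(s)}_{L^{\infty}}+\norm{\nabla B(s)}_{L^{\infty}}+\norm{\Delta B(s)}_{L^{\infty}}\big)^{2}
\]
and $\Lambda(t)=\Gamma(t)+\log(1+\norm{u}_{L^{2}(0,t;H)})$. By \eqref{eq:mart}, the supremum in time of the $k$th Fourier coefficient of $\int b\dd W$ has $L^{m}(\Omega)$ norm at most $C\sqrt m\,e^{-R\abs{k}}$. The second integral in \eqref{eq:B} is uniformly bounded in $C^{2}(\T^{n})$. Summing over $k$ gives $\norm{\Gamma(T)}_{L^{m}(\Omega)}\le Cm$ for all $m\ge1$. Hence $\E e^{\kappa\Lambda(T)}<\infty$ for some $\kappa>0$.

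Step 1. We show that there is $\varepsilon\in(0,1)$ such that, almost surely,
\begin{equation}\label{eq:path}
\sigma\le T\ \text{ and }\ \int_{0}^{\sigma}\Lambda\dd t\le\varepsilon\quad\Longrightarrow\quad\langle y(\sigma),e^{-B(\sigma)}\psi\rangle\ge\tfrac12 .
\end{equation}
By It\^o's formula, $v=e^{-B}y$ solves $v_{t}=e^{-B}\Delta(e^{B}v)+e^{-B}u$ path by path. Fix a path satisfying the hypothesis of \eqref{eq:path}, and let $\zeta$ solve $-\zeta_{t}=e^{B}\Delta(e^{-B}\zeta)$ on $(0,\sigma)$ with $\zeta(\sigma)=\psi$. Then
\begin{equation}\label{eq:dual}
\langle v(\sigma),\psi\rangle=\langle y_{0},\zeta(0)\rangle+\int_{0}^{\sigma}\langle e^{-B}u,\zeta\rangle\dd t .
\end{equation}
For Lipschitz $\Psi$ and $f\in H^{1}(\T^{n})$ one has
\begin{equation}\label{eq:weight}
\langle e^{\Psi}\Delta(e^{-\Psi}f),f\rangle=-\norm{\nabla f}^{2}+\norm{f\nabla\Psi}^{2}.
\end{equation}
Apply this with $\Psi=B$ to $\zeta-\psi$, whose equation has a source of norm at most $C_{\psi}\Gamma$. It gives $\norm{\zeta(0)-\psi}\le C_{\psi}\varepsilon e^{\varepsilon}$.

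Let $\ell>0$ be the distance from $G$ to the support of $\psi$, and let $\varrho(x)$ be the distance from $x$ to that support. For $\lambda>0$, \eqref{eq:weight} with $\Psi=B+\lambda\varrho$ gives $\|e^{\lambda\varrho}\zeta(t)\|\le e^{2\lambda^{2}(\sigma-t)+2\varepsilon}\norm{\psi}$. The choice $\lambda=\ell/(4(\sigma-t))$ yields
\[
\norm{\zeta(t)}_{L^{2}(G)}\le e^{2}\norm{\psi}\exp\Big(-\frac{\ell^{2}}{8(\sigma-t)}\Big).
\]
Since $\Lambda$ is nondecreasing and at least $1$, we have $\Lambda(t)\le\varepsilon/(\sigma-t)$ and $\sigma\le\varepsilon$. Moreover $\|e^{-B}u\|_{L^{2}(0,t;H)}\le e^{\Lambda(t)}$. Split $(0,\sigma)$ into the intervals $2^{-i}\sigma<\sigma-t\le2^{1-i}\sigma$, $i\ge1$. The integral in \eqref{eq:dual} is then bounded in absolute value by
\[
e^{2}\norm{\psi}\sum_{i\ge1}\exp\Big(\Big(\varepsilon-\frac{\ell^{2}}{16}\Big)\frac{2^{i}}{\sigma}\Big).
\]
This tends to $0$ with $\varepsilon$, uniformly for $\sigma\le\varepsilon$, and \eqref{eq:path} follows.

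Step 2. Choose an integer $m\ge3w_{*}^{2}/(\kappa\varepsilon)$. Put $h=\abs{w_{*}}/m$ and $\tau_{i}=2^{-i}\tau$, and let $\sigma_{i}$ be the hitting time of $iw_{*}/m$. For $\tau<T$ define $A_{0}=\Omega$ and
\[
A_{i}=A_{i-1}\cap\{\sigma_{i}-\sigma_{i-1}\le\tau_{i}\}\cap\{\Lambda(\sigma_{i})\le3h^{2}/(\kappa\tau_{i})\}\in\F_{\sigma_{i}},\qquad1\le i\le m.
\]
For small $\tau$ we have $\PP(A_{i})\ge e^{-2h^{2}/\tau_{i}}$. Indeed, this bound for $i-1$ reads $\PP(A_{i-1})\ge e^{-h^{2}/\tau_{i}}$. The strong Markov property, \eqref{eq:hit} and Markov's inequality then give
\[
\PP(A_{i})\ge2e^{-2h^{2}/\tau_{i}}-e^{-3h^{2}/\tau_{i}}\,\E e^{\kappa\Lambda(T)}\ge e^{-2h^{2}/\tau_{i}}.
\]
On $A_{m}$ one has $\sigma\le\tau$ and $\int_{0}^{\sigma}\Lambda\le3mh^{2}/\kappa\le\varepsilon$. The lemma follows with $M=2^{m+1}h^{2}$.
\end{proof}

\subsection{A lower bound for the state}

The last auxiliary result is a form of backward uniqueness which tolerates a control that is small in $L^{1}$ in time.

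\begin{lemma}[Stable backward uniqueness]\label{lem:lower}
Let $y$ solve \eqref{eq:ctrl} with a control $u$. Let $\sigma$ be a stopping time, let $L>0$, and let $A\in\F_{\sigma}$ be an event on which $\sigma<T$ and $e^{-L}\le\norm{y(\sigma)}_{-r}\le\norm{y(\sigma)}\le e^{L}$. Then there is an adapted nondecreasing process $\Theta\ge0$, with $\E e^{\kappa\Theta(T)}<\infty$ for some $\kappa>0$, such that
\[
y(T)\neq0\quad\text{almost surely on}\quad A\cap\Big\{\int_{\sigma}^{T}e^{\Theta}\norm{u}\dd t<1\Big\}.
\]
\end{lemma}

\begin{proof}
For $i=0,1$ put $Y_{i}=\norm{y}_{-ir}$, $q_{i}=\norm{\nabla y}^{2}_{-ir}/Y_{i}^{2}$ and
\[
N_{i}(t)=\int_{0}^{t}\chi_{\{y\neq0\}}\frac{\langle by,y\rangle_{-ir}}{Y_{i}^{2}}\dd W,\qquad N^{*}(t)=\sup_{s\le t}\big(\abs{N_{0}(s)}+\abs{N_{1}(s)}\big).
\]
By \eqref{eq:mult} and \eqref{eq:mart}, $N^{*}(T)$ has a Gaussian tail. On $A$, from time $\sigma$ until the first zero of $y$, It\^o's formula gives
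\begin{equation}\label{eq:log}
\dd\log Y_{i}=(-q_{i}+g_{i})\dd t+\dd N_{i},\qquad\abs{g_{i}}\le C(\alpha+\beta^{2})+\norm{u}/Y_{1}.
\end{equation}
Since $\abs{k}^{2}$ increases and $e^{-2r\abs{k}}$ decreases with $\abs{k}$, Chebyshev's sum inequality gives $q_{1}\le q_{0}$. Put $\nu=\log(Y_{0}/Y_{1})\ge0$. The probability weights $\pi_{k}=e^{-2r\abs{k}}\abs{\hat y_{k}}^{2}/Y_{1}^{2}$ satisfy $\sum\pi_{k}e^{2(r\abs{k}-\nu)}=1$. From $r^{2}\abs{k}^{2}\le2\nu^{2}+e^{2(r\abs{k}-\nu)}$ we obtain $r^{2}q_{1}\le2\nu^{2}+1$.

Suppose that $y\neq0$ on $[\sigma,t]$ and $\int_{\sigma}^{t}\norm{u}/Y_{1}\le1$. Subtracting the two identities \eqref{eq:log} gives $\nu\le2L+C+2N^{*}(t)$ on $[\sigma,t]$. The identity for $i=1$ then gives
\[
\log Y_{1}(t)\ge-\Theta(t),\qquad\Theta=C'(1+L+N^{*})^{2},
\]
with $C'=C'(n,R,C_{1},T)$. The same bound holds at all earlier times in $[\sigma,t]$. On the event in the statement it follows that $\int_{\sigma}^{t}\norm{u}/Y_{1}\le\int_{\sigma}^{T}e^{\Theta}\norm{u}<1$ and $Y_{1}(t)\ge e^{-\Theta(T)}$. By continuity both suppositions persist up to $t=T$.
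\end{proof}

\section{Proof of the main results}\label{sec:proof}

If $E$ is periodic or has bounded complement, then $\phi_{\R}=\phi_{X}$ on $(0,1/2]$ for some bounded $X$. The equivalence in Theorem \ref{thm:test} therefore follows from (i) with $p=2$ and (ii) with $\varepsilon_{0}=C_{1}T^{-1/2}$.

\subsection{Proof of Theorem \ref{thm:test}(i)}

\begin{proof}
Step 1. Since $\I(\R)<\infty$, we have $\rho_{\R}(\mu)\to0$. Let $\mu$ be large and put $\rho=\rho_{\R}(\mu/3)$. Then $\phi_{\R}(\rho)=e^{-\mu/3}$ and $\rho\ge e^{-\mu/3}/2$, so $c_{0}\rho\phi_{\R}(\rho)\ge e^{-\mu}$. Put
\[
\delta(\mu)=\lceil\mu/c_{0}\rceil\,\rho_{\R}(\mu/3)^{2}+r^{2}/\mu .
\]
Apply Lemma \ref{lem:step} with $\delta=\delta(\mu)$ and $\gamma=e^{\mu}$. Then $\varepsilon\le e^{-3\mu/4}$, and $\PP(\mathcal N\,|\,\F_{s})\le e^{-\mu}$ by Lemma \ref{lem:occ}. The conditional Cauchy--Schwarz inequality gives $\E[\Xi^{p}\chi_{\mathcal N}\,|\,\F_{s}]\le C_{p}e^{-\mu/2}$. Hence, for all large $\mu$,
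\begin{equation}\label{eq:gain}
\begin{aligned}
\norm{y(s+2\delta)}_{L^{p}(\Omega;H)}&\le e^{-\mu/(4p)}\norm{y(s)}_{L^{p}(\Omega;H)},\\
\norm{u}_{L^{p}(\Omega;L^{\infty}(s,s+2\delta;H))}&\le e^{(K+2)\mu}\norm{y(s)}_{L^{p}(\Omega;H)}.
\end{aligned}
\end{equation}

Step 2. Put $q=1+1/(4p(K+3))$ and $\mu_{j}=q^{j}$. By \eqref{eq:series} the series $\sum\delta(\mu_{j})$ converges. Choose $j_{0}$ so that \eqref{eq:gain} holds for $\mu\ge\mu_{j_{0}}$ and $2\sum_{j\ge j_{0}}\delta(\mu_{j})\le T$. Put $t_{j_{0}}=0$ and $t_{j+1}=t_{j}+2\delta(\mu_{j})$, and use Step 1 with $\mu=\mu_{j}$ on $[t_{j},t_{j+1}]$. Since $\sum_{j_{0}\le i<j}\mu_{i}=(\mu_{j}-\mu_{j_{0}})/(q-1)$,
\[
\norm{y(t_{j})}_{L^{p}(\Omega;H)}\le e^{-(K+3)(\mu_{j}-\mu_{j_{0}})}\norm{y_{0}}_{L^{p}(\Omega;H)}.
\]
The norm of the control on $[t_{j},t_{j+1}]$ is thus at most $e^{(K+3)\mu_{j_{0}}-\mu_{j}}\norm{y_{0}}_{L^{p}(\Omega;H)}$, which is summable in $j$. Set $u=0$ after $t_{\infty}=\lim t_{j}$. Then $u$ satisfies the stated bound. By continuity $y(t_{\infty})=0$, and hence $y(T)=0$.
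\end{proof}

\subsection{Proof of Theorem \ref{thm:test}(ii)}

\begin{proof}
Step 1. We choose the constants and the intervals of confinement. Fix an open ball $O\subset\T^{n}$ at distance $\ell>0$ from $G$. Put $m=9/\ell$ and $M_{0}=1+mR\sqrt n$. By \eqref{eq:ps} with $G'=O$, there is $M_{1}\ge M_{0}+7$ such that for all $\lambda\ge1$
\begin{equation}\label{eq:M1}
\norm{f}_{r}\le3e^{(1+r^{2}/4)\lambda},\quad\abs{\langle f,1\rangle}\ge e^{-(M_{0}+7)\lambda}\quad\Longrightarrow\quad\norm{f}_{L^{2}(O)}\ge e^{-M_{1}\lambda}.
\end{equation}
Put $Q=2M_{1}+8$, so that $Q\ge16$.

The set function $\I$ is monotone and finitely subadditive. We may therefore assume that $X$ is a compact interval of length $\ell/7$. By \eqref{eq:series}, the series $\sum_{i}Q^{i}\rho_{X}((Q+3)Q^{i})^{2}$ diverges. It still diverges after we discard the terms with $\rho_{X}((Q+3)Q^{i})<Q^{-i}$ and finitely many others. Enumerate the remaining numbers $Q^{i}$ as $\lambda_{1}<\lambda_{2}<\cdots$, with $e^{-\lambda_{1}}\le\varepsilon_{0}$. We obtain points $w_{j}\in X$, radii $\rho_{j}$ and intervals $I_{j}=(w_{j}-\rho_{j},w_{j}+\rho_{j})$ with
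\begin{equation}\label{eq:levels}
\lambda_{j+1}\ge Q\lambda_{j},\quad\lambda_{j}^{-1}\le\rho_{j}\le\tfrac12,\quad\abs{E\cap I_{j}}\le e^{-(Q+3)\lambda_{j}},\quad\sum_{j}\lambda_{j}\rho_{j}^{2}=\infty .
\end{equation}
Put $\varepsilon_{j}=\ell^{2}/(24\lambda_{j})$ and $h_{j}=e^{-4\lambda_{j}}$. Let $\Phi_{j}$ be the set of the functions $\pm\cos(k\cdot x)$ and $\pm\sin(k\cdot x)$ with $\abs{k}\le m\lambda_{j}$. It has $O(\lambda_{j}^{n})$ elements.

Step 2. We define the drift on $[0,\infty)$. Fix $w_{*}\in X\setminus\{0\}$ and let $\sigma$ be its hitting time. Let $J$ be the least $j$ with $\lambda_{j}\ge\exp(\sigma^{-2})$. Put $T_{J}=\sigma$ and, for $j\ge J$,
\begin{align*}
S_{j}&=\inf\{t\ge T_{j}:W(t)=w_{j}\},\\
T_{j+1}&=\inf\{t\ge S_{j}+2h_{j}+\lambda_{j}\rho_{j}^{2}:W(t)=w_{j}\}.
\end{align*}
With the convention $T_{j}=S_{j}=\infty$ on $\{J>j\}$, these are stopping times.

Partition $\R$ into intervals of equal standard Gaussian measure, labelled by the elements of $\Phi_{j}$. For $j\ge J$ let $\varphi_{j}$ be the label of the interval containing $h_{j}^{-1/2}(W(S_{j}+h_{j})-w_{j})$. Conditionally on $\F_{S_{j}}$, it is uniformly distributed on $\Phi_{j}$. Define
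\[
a(t,x)=e^{-M_{0}\lambda_{j}}\varphi_{j}(x)\qquad\text{for }S_{j}+h_{j}<t\le S_{j}+2h_{j},\ j\ge J,
\]
and $a=0$ at all other times. Then $a$ is progressively measurable and $\int_{0}^{\infty}\norm{a}_{L^{\infty}}\dd t\le1$. Since $\norm{\varphi_{j}}_{A_{R}}\le e^{mR\sqrt n\lambda_{j}}$, we have $\norm{a}_{A_{R}}\le e^{-\lambda_{1}}\le\varepsilon_{0}$.

Step 3. We formulate and start an induction. Let $u$ be a square integrable control, extended by zero after $T$. Let $y$ solve $y_{t}=\Delta y-ay+u$ on $[0,\infty)$ with $y_{0}\equiv1$. The process
\[
U(t)=3\big(\norm{y_{0}}+(1+T)\norm{u}_{L^{2}(0,t;H)}\big)
\]
bounds $\norm{y(t)}$ and the norms of $u$ in $L^{1}(0,t;H)$ and $L^{2}(0,t;H)$. It satisfies
\begin{equation}\label{eq:U}
\PP(U(\infty)>v)\le C_{u}v^{-2}.
\end{equation}
Call $j$ \emph{good} if there is an event $A\in\F_{T_{j}}$, contained in $\{J\le j\}$, such that
\begin{equation}\label{eq:good}
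\PP(A)\ge e^{-\lambda_{j}/4},\qquad\inf_{0\le t\le2\varepsilon_{j}}\|e^{t\Delta}y(T_{j})\|_{L^{2}(O)}\ge2e^{-\lambda_{j}}\quad\text{on }A.
\end{equation}

There are arbitrarily large good indices. To see this, take $\psi\in C_{c}^{\infty}(O)$ with integral $1$ and note that $B=0$ on $[0,\sigma]$. By Lemma \ref{lem:fast} and \eqref{eq:U}, for small $\tau$ the event
\[
\{\sigma\le\tau,\ \langle y(\sigma),\psi\rangle\ge\tfrac12,\ U(\sigma)\le e^{M/\tau}\}
\]
has probability at least $\frac12e^{-M/\tau}$. For some $j$, its intersection $A$ with $\{J=j\}$ has probability at least $2^{-j-1}e^{-M/\tau}$. Necessarily $\lambda_{j}\ge\exp(\tau^{-2})$, so $j\to\infty$ as $\tau\to0$. Since also $\lambda_{j}\ge2^{j+1}$, we get $\PP(A)\ge\lambda_{j}^{-2}\ge e^{-\lambda_{j}/4}$ for small $\tau$. On $A$ we have $T_{j}=\sigma$ and, for $t\le2\varepsilon_{j}$ and small $\tau$,
\[
\langle e^{t\Delta}y(\sigma),\psi\rangle\ge\tfrac12-2\varepsilon_{j}\norm{\Delta\psi}e^{M/\tau}\ge\tfrac14 .
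\]
This gives \eqref{eq:good}.

In Steps 4 to 6 we show that if $j$ is good and large enough, then $j+1$ is good with a smaller event. We write $\lambda$, $\rho$, $\varepsilon$ and $h$ without the index $j$. All inequalities are asserted for $\lambda$ above a threshold that does not depend on $j$.

Step 4. We pass to the centre of $I_{j}$. Put
\[
A'=A\cap\{S_{j}\le T_{j}+\varepsilon\}\cap\{U(S_{j})\le e^{\lambda}\}\in\F_{S_{j}}.
\]
Both $W(T_{j})$ and $w_{j}$ lie in $X$, and $(\ell/7)^{2}/\varepsilon\le\lambda/2$. By \eqref{eq:hit} and \eqref{eq:U},
\[
\PP(A')\ge2e^{-3\lambda/4}-C_{u}e^{-2\lambda}\ge e^{-3\lambda/4}.
\]
Identity \eqref{eq:weight}, with $\Psi$ a multiple of the distance to $G$, gives the Davies--Gaffney bound $\|\chi_{O}e^{t\Delta}\chi_{G}\|_{H\to H}\le e^{-\ell^{2}/(4t)}$. This is at most $e^{-3\lambda}$ for $t\le2\varepsilon$. Since $a=0$ on $[T_{j},S_{j}]$, Duhamel's formula and \eqref{eq:good} yield
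\[
\|e^{\varepsilon\Delta}y(S_{j})\|_{L^{2}(O)}\ge2e^{-\lambda}-e^{-2\lambda}\qquad\text{on }A'.
\]
Moreover $\varepsilon(m\lambda)^{2}\ge3\lambda$, so the frequencies above $m\lambda$ contribute at most $e^{-2\lambda}$ to the left hand side. Hence $\norm{P_{m\lambda}y(S_{j})}\ge e^{-\lambda}$. There is therefore an $\F_{S_{j}}$-measurable choice of $\varphi\in\Phi_{j}$ such that, on $A'$,
\begin{equation}\label{eq:mode}
\abs{\langle y(S_{j}),\varphi\rangle}\ge e^{-2\lambda},\qquad\langle y(S_{j}),\varphi\rangle\,\langle y(S_{j}),1\rangle\le0 .
\end{equation}

Step 5. We confine $W$ to $I_{j}$. Condition on $\F_{S_{j}}$. By Doob's inequality, the probability that $\varphi_{j}=\varphi$ and $\abs{W-w_{j}}\le\rho/2$ on $[S_{j},S_{j}+h]$ is at least $(\#\Phi_{j})^{-1}-4h\lambda^{2}\ge(2\#\Phi_{j})^{-1}$. Apply Lemma \ref{lem:trap} from time $S_{j}+h$, with $t=h+\lambda\rho^{2}\le(\lambda+1)\rho^{2}$. As $\pi^{2}/8<2$, the probability that $\varphi_{j}=\varphi$ and that $W$ stays in $I_{j}$ on $[S_{j},T_{j+1}]$ is at least $e^{-2\lambda}$.

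By the same lemma and \eqref{eq:levels}, the time spent in $E$ between $S_{j}$ and the exit from $I_{j}$ exceeds $e^{-Q\lambda}$ with probability at most $e^{-3\lambda}$. Consequently the event
\[
A''=A'\cap\{\varphi_{j}=\varphi\}\cap\Big\{\int_{S_{j}}^{T_{j+1}}\chi_{E}(W)\dd t\le e^{-Q\lambda}\Big\}\cap\{U(T_{j+1})\le e^{3\lambda}\}
\]
belongs to $\F_{T_{j+1}}$ and satisfies
\[
\PP(A'')\ge e^{-3\lambda/4}(e^{-2\lambda}-e^{-3\lambda})-C_{u}e^{-6\lambda}\ge e^{-4\lambda}\ge e^{-\lambda_{j+1}/4}.
\]
On $A''$ the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:weak}
\int_{S_{j}}^{T_{j+1}}\norm{u}\dd t\le e^{(3-Q/2)\lambda}=e^{-(M_{1}+1)\lambda}.
\end{equation}
In particular $\norm{y}\le3e^{\lambda}$ on $[S_{j},T_{j+1}]$.

Step 6. We show that the pulse restores the mean. Work on $A''$ and put $t_{1}=S_{j}+2h$. Testing the equation with $\varphi$ gives, for $S_{j}\le t\le t_{1}$,
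\[
\abs{\langle y(t)-y(S_{j}),\varphi\rangle}\le C\big(h\lambda^{2}e^{\lambda}+e^{-(M_{1}+1)\lambda}\big)\le\tfrac12e^{-2\lambda}.
\]
Testing it with $1$ gives
\[
\langle y(t_{1}),1\rangle=\langle y(S_{j}),1\rangle-e^{-M_{0}\lambda}\int_{S_{j}+h}^{t_{1}}\langle y,\varphi\rangle\dd t+\int_{S_{j}}^{t_{1}}\langle u,1\rangle\dd t .
\]
By \eqref{eq:mode}, the first two terms on the right cannot have opposite signs, and the second has absolute value at least $\frac12e^{-(M_{0}+6)\lambda}$. With \eqref{eq:weak} we obtain $\abs{\langle y(t_{1}),1\rangle}\ge e^{-(M_{0}+7)\lambda}$.

For $t\ge0$ let $f=e^{(t+T_{j+1}-t_{1})\Delta}y(t_{1})$. It has the same mean as $y(t_{1})$. Since $T_{j+1}-t_{1}\ge\lambda\rho^{2}\ge1/\lambda$, it satisfies $\norm{f}_{r}\le3e^{\lambda}e^{r^{2}\lambda/4}$. Hence \eqref{eq:M1} applies. The drift vanishes on $(t_{1},T_{j+1}]$, so Duhamel's formula and \eqref{eq:weak} give
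\[
\|e^{t\Delta}y(T_{j+1})\|_{L^{2}(O)}\ge e^{-M_{1}\lambda}-e^{-(M_{1}+1)\lambda}\ge2e^{-\lambda_{j+1}}.
\]
Thus $j+1$ is good, with the event $A''$.

Step 7. Start from a large good index $j_{0}$. For every $j>j_{0}$ we obtain an event of positive probability on which $y(T_{j})\neq0$ and $T_{j}\ge\sum_{j_{0}\le i<j}\lambda_{i}\rho_{i}^{2}$. By \eqref{eq:levels} the sum exceeds $T$ for large $j$. Since $u=0$ after $T$, we have $y(T)\neq0$ on that event.
\end{proof}

\subsection{Proof of Theorem \ref{thm:point}}

\begin{proof}
There is $\psi\in C_{c}^{\infty}(\T^{n}\setminus\overline G)$ with $\langle y_{0},\psi\rangle=1$. Let $\sigma$ be the hitting time of $w_{*}$. By Lemma \ref{lem:fast}, $\PP(\sigma<T,\ y(\sigma)\neq0)>0$. Hence Lemma \ref{lem:lower} applies, for some $L$, with an event $A$ of positive probability. Put $\Lambda(t)=\Theta(t)+\log(1+\norm{u}_{L^{2}(0,t;H)})$, extended as a constant after $T$. Choose $\kappa>0$ with $\E e^{\kappa\Lambda(T)}<\infty$.

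Put $Q=2+18/\kappa$, $\mu_{j}=2^{j}$ and $\rho_{j}=\rho_{\{w_{*}\}}((Q+3)\mu_{j})$. Let $j_{0}$ be large, put $T_{j_{0}}=\sigma$, and let $T_{j+1}$ be the first time after $T_{j}+\mu_{j}\rho_{j}^{2}$ at which $W=w_{*}$. By Lemma \ref{lem:trap} and Markov's inequality, $L_{j}=\int_{T_{j}}^{T_{j+1}}\chi_{E}(W)\dd t$ satisfies
\[
\PP(L_{j}\le e^{-Q\mu_{j}}\,|\,\F_{T_{j}})\ge e^{-2\mu_{j}}-e^{-3\mu_{j}}\ge e^{-3\mu_{j}}.
\]
Define $A_{j_{0}}=A$ and
\[
A_{j+1}=A_{j}\cap\{L_{j}\le e^{-Q\mu_{j}}\}\cap\{\Lambda(T_{j+1})\le9\mu_{j}/\kappa\}\in\F_{T_{j+1}}.
\]
Then $\PP(A_{j})\ge e^{-4\mu_{j}}$ for all $j\ge j_{0}$. This holds for $j=j_{0}$ since $j_{0}$ is large, and it propagates because
\[
\PP(A_{j+1})\ge e^{-7\mu_{j}}-e^{-9\mu_{j}}\,\E e^{\kappa\Lambda(T)}\ge e^{-8\mu_{j}}.
\]
By \eqref{eq:series} there is $j_{1}$ with $\sum_{j_{0}\le j<j_{1}}\mu_{j}\rho_{j}^{2}\ge T$, so that $T_{j_{1}}\ge T$. On $A_{j_{1}}$ the Cauchy--Schwarz inequality gives
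\[
\int_{\sigma}^{T}e^{\Theta}\norm{u}\dd t\le\sum_{j_{0}\le j<j_{1}}e^{\Lambda(T_{j+1})}L_{j}^{1/2}\le\sum_{j\ge j_{0}}e^{-\mu_{j}}<1 .
\]
By Lemma \ref{lem:lower}, $y(T)\neq0$ almost surely on $A_{j_{1}}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:scalar}}

\begin{proof}
Step 1. For $0<\eta\le1$ define the $1$-periodic set
\[
F_{\eta}=\bigcup_{l\ge1}\bigcup_{i\in\Z}\big(i2^{-l},\,i2^{-l}+\eta4^{-l}\big).
\]
It increases with $\eta$. An interval of radius $\rho\le1/2$ contains an open dyadic interval of length $2^{-l}\in(\rho/2,\rho]$. Hence
\begin{equation}\label{eq:F}
\abs{F_{\eta}\cap[0,1]}\le\eta,\qquad\abs{F_{\eta}\cap(w-\rho,w+\rho)}\ge\eta\rho^{2}/4\quad(w\in\R,\ \rho\le1/2).
\end{equation}
For $j\ge1$ put $I_{j}=(2^{-j},\frac32\,2^{-j})$ and $\eta_{j}=\exp(-4^{j}/j)$. Let $E$ coincide with $F_{\eta_{j}}$ on $I_{j}+\Z$, and let it contain every point outside $\mathcal O=\bigcup_{j}(I_{j}+\Z)$. Then $\phi_{\R}(2^{-j-2})\le\eta_{j}$, so $\I(\R)\ge c\sum_{j}1/j=\infty$.

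Step 2. We choose the process $\gamma$ of Lemma \ref{lem:step}. Let $\mu$ be large, and put $\rho=1/\mu$ and $\delta=30/\log\mu$. Let $\mathcal Z$ be the closed set of points at distance at least $\rho$ from $\mathcal O$. The gaps adjacent to $I_{j}$ have length at least $2^{-j-2}$. Hence each component $V$ of $\R\setminus\mathcal Z$ is of one of two kinds.
\begin{enumerate}
\item[(a)] $V$ is the $\rho$-neighbourhood of an integer translate of an interval $I_{j}$ with $2^{-j}\ge8\rho$. Then $\abs{V}\le2^{-j}$ and $F_{\eta_{j}}\cap V\subset E$.
\item[(b)] $V$ is contained in $(-\rho,13\rho)+\Z$ and is not of kind (a). Then $\abs{V}\le14\rho$.
\end{enumerate}
If $W$ stays in a component of kind (a) with index $j$ throughout $[s,s+\delta/3]$, put $\gamma=e^{\mu}/\eta_{j}$ after time $s+\delta/3$. In all other cases, and at all other times, put $\gamma=e^{\mu}$.

By the Markov property, Brownian motion stays in an interval $V$ for a time $t$ with probability at most $2^{-\lfloor t/\abs{V}^{2}\rfloor}$. The component containing $W(s)$ is $\F_{s}$-measurable, so
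\begin{equation}\label{eq:gamma}
\E[\sup\gamma^{4}\,|\,\F_{s}]\le e^{4\mu}\Big(1+2\sup_{j}\exp\big(4^{j}(4/j-\delta/5)\big)\Big)\le3e^{8\mu}.
\end{equation}
Here we used that $4/j>\delta/5$ implies $j<\frac23\log\mu$, and hence $4^{j}\le\mu$.

Step 3. We claim that
\begin{equation}\label{eq:fail}
\PP(\mathcal N\,|\,\F_{s})\le Ce^{-c\delta\mu^{2}}
\end{equation}
with absolute constants $C,c>0$. There are three cases.

Suppose that $W$ visits $\mathcal Z$ during $[s,s+2\delta/3]$. Then $\mathcal N$ can occur only if $W$ moves by $\rho$ within time $e^{-\mu}$ of its first visit. This has conditional probability at most $2\exp(-\rho^{2}e^{\mu}/2)$.

Next, $W$ may stay in a component of kind (b) throughout $[s,s+2\delta/3]$. This has conditional probability at most $Ce^{-c\delta\mu^{2}}$.

Finally, suppose that $W$ stays in a component of kind (a) throughout $[s,s+2\delta/3]$. Then $\mathcal N$ forces the time spent in $F_{\eta_{j}}$ during $[s+\delta/3,s+2\delta/3]$ to be less than $e^{-\mu}\eta_{j}\le c_{0}\eta_{j}\rho^{3}/4$. By Lemma \ref{lem:occ} and \eqref{eq:F}, this has conditional probability at most $\exp(-c_{0}\lfloor\delta\mu^{2}/3\rfloor)$. The claim follows.

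Step 4. Apply the second part of Lemma \ref{lem:step}. By \eqref{eq:gamma}, \eqref{eq:fail} and the conditional Cauchy--Schwarz inequality, for all large $\mu$,
\begin{align*}
\norm{y(s+2\delta)}_{L^{2}(\Omega;H)}&\le e^{-\mu^{7/4}}\norm{y(s)}_{L^{2}(\Omega;H)},\\
\norm{u}_{L^{2}(\Omega;L^{\infty}(s,s+2\delta;H))}&\le e^{(K+3)\mu}\norm{y(s)}_{L^{2}(\Omega;H)}.
\end{align*}
Use this on consecutive intervals with $\mu_{i+1}=\mu_{i}^{3/2}$. The total duration is $180/\log\mu_{0}$, which is at most $T$ for large $\mu_{0}$. The control in step $i+1$ has norm at most $\exp((K+3)\mu_{i}^{3/2}-\mu_{i}^{7/4})\norm{y_{0}}_{L^{2}(\Omega;H)}$, which is summable. The states tend to zero, and we conclude as in the proof of Theorem \ref{thm:test}(i).
\end{proof}

\subsection{Proof of Proposition \ref{prop:approx}}

\begin{proof}
By density we may assume that the target $y_{1}$ is bounded and $\F_{s_{0}}$-measurable for some $s_{0}<T$. For $s\in(s_{0},T)$ let $\bar y$ be the uncontrolled solution with $\bar y(s)=y_{1}$. Duhamel's formula and Lemma \ref{lem:energy} give
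\[
\E\|\bar y(T)-e^{(T-s)\Delta}y_{1}\|^{2}\le C\,\E\Big[\Xi^{2}\int_{s}^{T}(\alpha^{2}+\beta^{2})\dd t\Big].
\]
The right hand side tends to $0$ as $s\to T$, by the Cauchy--Schwarz inequality and dominated convergence. We may thus fix $s$ with $\bar y(T)$ as close to $y_{1}$ as we wish.

Put $u=0$ on $(0,s)$. Apply Lemma \ref{lem:step} to $y-\bar y$ with $2\delta=T-s$ and $\gamma=(c_{0}\rho\phi_{\R}(\rho))^{-1}$. By Lemma \ref{lem:occ},
\[
\E\norm{y(T)-\bar y(T)}^{2}\le C\big(e^{-c_{0}\lfloor\delta/\rho^{2}\rfloor/2}+e^{r^{2}/(2\delta)-2\mu}\big)\E\norm{y(s)-y_{1}}^{2}.
\]
This tends to $0$ as $\rho\to0$ and $\mu\to\infty$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:two}}

\begin{proof}
Put $\eta_{j}=\exp(-2^{js})$ and
\[
E_{s}=\bigcup_{j\ge1}\big\{w\in F_{\eta_{j}}:2^{-j-1}<\operatorname{dist}(w,\Z)\le2^{-j}\big\}.
\]
For $\rho\le1/4$, every interval of radius $\rho$ contains an interval of radius $\rho/4$ at distance at least $\rho/2$ from $\Z$. On the latter, $E_{s}$ contains $F_{\eta}$ with $\eta=\exp(-(2/\rho)^{s})$. By \eqref{eq:F},
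\[
\frac{\rho^{2}}{64}e^{-(2/\rho)^{s}}\le\phi_{\R}(\rho)\le\phi_{\{0\}}(\rho)\le\sum_{2^{-j-1}<\rho}\eta_{j}\le C_{s}e^{-(2\rho)^{-s}}.
\]
Hence $\I(\R)<\infty$ for $s<2$, and $\I(\{0\})=\infty$ for $s\ge2$. The corollary follows from Theorem \ref{thm:test}(i), Theorem \ref{thm:point} and Proposition \ref{prop:approx}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AEW} J. Apraiz, L. Escauriaza, G. Wang and C. Zhang, Observability inequalities and measurable sets, \emph{J. Eur. Math. Soc.} 16 (2014), 2433--2475.

\bibitem{BR} V. Barbu and M. R\"ockner, Backward uniqueness of stochastic parabolic like equations driven by Gaussian multiplicative noise, \emph{Stochastic Process. Appl.} 126 (2016), 2163--2179.

\bibitem{BT} C. Bardos and L. Tartar, Sur l'unicit\'e r\'etrograde des \'equations paraboliques et quelques questions voisines, \emph{Arch. Rational Mech. Anal.} 50 (1973), 10--25.

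\bibitem{BS} Y. Belaud and A. Shishkov, Long-time extinction of solutions of some semilinear parabolic equations, \emph{J. Differential Equations} 238 (2007), 64--86.

\bibitem{Davies} E. B. Davies, Heat kernel bounds, conservation of probability and the Feller property, \emph{J. Anal. Math.} 58 (1992), 99--119.

\bibitem{HL} F. Huang and Z. Liu, A counterexample to single-control null controllability of stochastic heat equations, arXiv:2611.34337, 2026.

\bibitem{LR} G. Lebeau and L. Robbiano, Contr\^ole exact de l'\'equation de la chaleur, \emph{Comm. Partial Differential Equations} 20 (1995), 335--356.

\bibitem{LiuWu} Y. Liu and W. Wu, Null and approximate controllability of stochastic parabolic equations from measurable space--time sets, arXiv:2611.40695, 2026.

\bibitem{LWYZ} Y. Liu, W. Wu, D. Yang and J. Zhong, Observability inequalities for the backward stochastic evolution equations and their applications, \emph{SIAM J. Control Optim.} 64 (2026), 727--747.

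\bibitem{Lu} Q. L\"u, Some results on the controllability of forward stochastic heat equations with control on the drift, \emph{J. Funct. Anal.} 260 (2011), 832--851.

\bibitem{LW} Q. L\"u and Y. Wang, Null controllability of a stochastic parabolic equation with a space-dependent analytic noise coefficient, arXiv:2609.28937, 2026.

\bibitem{LZ} Q. L\"u and X. Zhang, \emph{Mathematical Control Theory for Stochastic Partial Differential Equations}, Springer, Cham, 2021.

\bibitem{Miller} L. Miller, A direct Lebeau--Robbiano strategy for the observability of heat-like semigroups, \emph{Discrete Contin. Dyn. Syst. Ser. B} 14 (2010), 1465--1485.

\bibitem{PW} K. D. Phung and G. Wang, An observability estimate for parabolic equations from a measurable set in time and its applications, \emph{J. Eur. Math. Soc.} 15 (2013), 681--703.

\end{thebibliography}
\end{document}
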